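\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Classify and Count under Covariate Shift: How Many Thresholds?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Classify and Count under Covariate Shift}
\institute{}
\maketitle

\begin{abstract}
Covariate shift rarely survives the reduction of the covariates to the output of a classifier, and counting methods for class prior estimation are therefore considered unsuitable under such shift. We determine how accurate they can be when the target covariate distribution is an arbitrary mixture of normal distributions with a given variance. In the binormal model, the least worst-case error of classify and count with $N$ thresholds is $\exp(-(C+o(1))N^{2/3})$ with an explicit constant $C$, and no adjustment gains more than a factor of two. We find the exact exponent for all posterior probabilities with Weibull-type tails. For probing, $N$ classifiers turn out to be worth $2N$ thresholds, even if they are chosen adaptively and at random. For arbitrary posteriors in any fixed dimension, a decision boundary of area of order $\sqrt{\log(1/\varepsilon)}$ per unit volume is sufficient, and in general necessary, for error $\varepsilon$.
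\end{abstract}

\section{Introduction}

Class prior estimation is the task of finding the proportion of positive instances in an unlabelled target population with the help of a labelled source population. The simplest method is `classify and count' (Forman \cite{Forman}): apply a hard classifier and report the proportion of positive predictions, possibly after some adjustment.

Suppose that source and target are related by covariate shift, so that they share the posterior class probability $\eta$. Tasche \cite{Tasche22} proved that a reduction of the covariates retains this property for all absolutely continuous targets only if it is statistically sufficient. He concluded that classify and count, adjusted or not, is infeasible under covariate shift (see also \cite{Tasche23}), and illustrated this with normal targets in the binormal model and classifiers with one threshold. As a way out he suggested to combine the counts of many cost-sensitive classifiers, following the `probing' method of Langford and Zadrozny \cite{LZ}.

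This leaves two questions. How large an error is unavoidable for a single classifier if it may have $N$ thresholds instead of one? And how much can be achieved by probing with $N$ classifiers? We answer both for the normal targets of Tasche's example and all their mixtures. Let $s^2$ be the variance of these normal distributions, and let $\eta(x)$ approach $0$ and $1$ like $\exp(-c|x|^\alpha)$. Put $J_\alpha=\int_0^1\sqrt{1-y^\alpha}\,dy$ and
\begin{equation}\label{eq:Lambda}
\Lambda(N)=
\begin{cases}
\Bigl(\dfrac{\pi\,s\,c^{1/\alpha}}{2\sqrt2\,J_\alpha}\,N\Bigr)^{2\alpha/(\alpha+2)}, & 0<\alpha<2,\\[2ex]
N\,\arsinh\bigl(s\sqrt{2c}\bigr), & \alpha=2,\\[1ex]
\bigl(\frac12-\frac1\alpha\bigr)\,N\log N, & \alpha>2.
\end{cases}
\end{equation}
Logistic posteriors have $\alpha=1$, and probit posteriors have $\alpha=2$. Our findings are these:
\begin{itemize}
\item The least worst-case error of classify and count with $N$ thresholds is $\exp(-(1+o(1))\Lambda(N))$. Adjusting the count can at most halve it (Theorem~\ref{th:main}).
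\item For an arbitrary posterior on $\R^d$, error $\varepsilon$ is attained by a classifier whose boundary has area $O(\sqrt{\log(1/\varepsilon)})$ per unit volume. This order is optimal in every dimension (Theorem~\ref{th:dim}).
\item The least worst-case error of probing with $N$ classifiers is $\exp(-(1+o(1))\Lambda(2N))$. A fixed weighted average attains it, and the lower bound covers all adaptive and randomised procedures (Theorem~\ref{th:probing}). For comparison, the probing formula of \cite{Tasche22} has an error of order at least $1/N$ in the binormal model.
\end{itemize}
So the infeasibility of counting persists for every $N$ in the form of an explicit lower bound, but the bound is very small and its exponent cannot be improved.

The closest earlier work on the analytic side is that of Ma, Wu and Yang \cite{MWY}, who determined up to constant factors how many components are needed to approximate a normal mixture. Our analysis of probing supplies the exact constants for total variation distance (Corollary~\ref{co:mix}).

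Section~\ref{se:setting} fixes the setting. Section~\ref{se:lower} contains the construction behind the lower bounds. The main result is proved in Section~\ref{se:main}, and is commented on and extended in Section~\ref{se:discuss}. Probing is treated in Section~\ref{se:probing}, and Section~\ref{se:conc} sums up.

\section{Assumptions and Notation}
\label{se:setting}

As in \cite{Tasche22}, all statements are about populations. Hence `error' means bias, and sampling error is ignored.

\subsection{Targets and Counts}

\begin{assumption}\label{as:setting}
Under the source distribution $P$, the real-valued covariate $X$ has a positive density, and the positive class $A_1$ has posterior probability $\eta(x)=P[A_1\,|\,X=x]$. A number $s>0$ is fixed. The set $\mathcal Q$ consists of all target distributions $Q$ with $Q[A_1\,|\,X=x]=\eta(x)$ under which $X$ has distribution $\nu*\mathcal N(0,s^2)$ for some probability measure $\nu$.
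\end{assumption}

Thus the covariate may shift arbitrarily as long as it carries normal noise of variance $s^2$. Write $Q_\tau$ for the target with $X\sim\mathcal N(\tau,s^2)$, $\varphi_s$ for the density of $\mathcal N(0,s^2)$, and $Kf=\varphi_s*f$. For every bounded measurable $S$ we have
\begin{equation}\label{eq:sup}
\sup_{Q\in\mathcal Q}\bigl|E_Q[S(X)]-Q[A_1]\bigr|=\|K(S-\eta)\|_\infty .
\end{equation}
A \emph{classifier with $N$ thresholds} is a set $B\subset\R$ whose indicator $\one_B$ is a step function with at most $N$ jumps. Its \emph{count} is $Q[X\in B]$. The least worst-case errors without and with adjustment are
\begin{align*}
e_N^{\mathrm{CC}}&=\inf_B\ \sup_{Q\in\mathcal Q}\bigl|Q[X\in B]-Q[A_1]\bigr|,\\
e_N^{\mathrm{AC}}&=\inf_{B,F}\ \sup_{Q\in\mathcal Q}\bigl|F(Q[X\in B])-Q[A_1]\bigr|.
\end{align*}
Here $B$ runs through the classifiers with $N$ thresholds and $F$ through all functions $[0,1]\to\R$. Both may depend on $\eta$ and $s$, but not on the target.

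\subsection{Tails of the Posterior Probability}

Let $\alpha,c>0$. A measurable function $w:\R\to(0,\infty)$ is \emph{of type} $(\alpha,c)$ if $\log w$ is locally bounded and $-\log w(x)/|x|^\alpha\to c$ as $|x|\to\infty$.

\begin{assumption}\label{as:tail}
$\eta$ has limit $0$ at $-\infty$ and limit $1$ at $+\infty$, and $\min(\eta,1-\eta)$ is of type $(\alpha,c)$.
\end{assumption}

No monotonicity or continuity is required here. For probing we use the following condition, which implies Assumption~\ref{as:tail}.

\begin{assumption}\label{as:mono}
$\eta$ is the distribution function of a probability measure $G$ with a density $\eta'$ of type $(\alpha,c)$.
\end{assumption}

\emph{Conventions for the proofs.} Replacing $X$ by $X/s$ turns $c$ into $cs^\alpha$, so we take $s=1$ and write $\varphi=\varphi_1$. The letter $C$ denotes constants that may change from line to line. We have $\log N=o(\Lambda(N))$, and $\Lambda(N')\sim\Lambda(N)$ if $N'\sim N$. Moreover, $c$ enters \eqref{eq:Lambda} only through a continuous factor. In proving a bound $\exp(-(1+o(1))\Lambda(N))$ we may therefore lose factors polynomial in $N$, replace $N$ by $(1+o(1))N$, and replace $c$ by an arbitrarily close constant.

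\emph{Blocks for $\alpha<2$.} For a large parameter $z$ put
\[
r=\sqrt{2z},\qquad R=(z/c)^{1/\alpha},\qquad M=\bigl\lceil\sqrt{R/r}\,\bigr\rceil,\qquad \ell=R/M .
\]
Divide $[-R,R]$ into $2M$ intervals $I_j$ of length $\ell$, called blocks. Let $V_j^-$ and $V_j^+$ be the minimum and maximum of $c|x|^\alpha$ on $I_j$, and let $\omega_j^\pm=(2(z-V_j^\pm))^{1/2}\le r$. Define
\begin{equation}\label{eq:W}
W(z)=\frac1\pi\int_{-R}^R\sqrt{2(z-c|x|^\alpha)}\,dx=\frac{2J_\alpha}{\pi}\,R\,r .
\end{equation}
This is a multiple of a power of $z$, and $W(\Lambda(N))=N$. Since $\alpha<2$, we have $R/r\to\infty$ as $z\to\infty$. By convergence of Riemann sums and the choice of $M$,
\begin{equation}\label{eq:Riemann}
\sum_j \frac{\ell\,\omega_j^\pm}{\pi}=(1+o(1))\,W(z)\qquad\text{and}\qquad M r^2=o(W(z)).
\end{equation}

\subsection{Classical Facts on the Normal Kernel}

\emph{Variation diminishing property} (Karlin \cite{Karlin}, Chapter~5). Let $f$ be bounded and measurable. If $\R$ can be divided into $k+1$ intervals on each of which $f\ge0$ or $f\le0$ almost everywhere, then $Kf$ cannot have strictly alternating signs at $k+2$ increasing points.

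\emph{Hermite functions} (Szeg\H{o} \cite{Szego}; Indritz \cite{Indritz} for the uniform bound). The orthonormal Hermite function $h_k(x)$ is $e^{-x^2/2}$ times a polynomial of degree $k$ with $k$ simple real zeros. We have $|h_k|\le1$. Because $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$, we also have $|h_k'|\le\sqrt{2k+2}$. The local maxima of $|h_k|$ increase with $|x|$ (\cite{Szego}, Section~7.6). For even $k$ the smallest one satisfies $h_k(0)^2=\pi^{-1/2}2^{-k}\binom{k}{k/2}\ge1/(2k+2)$. So for even $k$ there are $k+1$ points at which $h_k$ alternates in sign and has modulus at least $(2k+2)^{-1/2}$.

\emph{Mehler's formula} \cite{Szego}. For $0<\rho<1$,
\[
\sum_{k\ge0}\rho^k h_k(x)h_k(y)=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Bigl(\frac{4\rho xy-(1+\rho^2)(x^2+y^2)}{2(1-\rho^2)}\Bigr).
\]
Given $a>0$, put $\kappa=\arsinh a$, $\lambda=\sqrt{\sinh\kappa\,\cosh\kappa}$ and $\mu=\sqrt{\tanh\kappa}$. With $\rho=e^{-\kappa}$ and $C_a=\sqrt{(1-\rho^2)/2}$ the formula becomes
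\begin{equation}\label{eq:Mehler}
\varphi(\tau-x)\,e^{-a^2x^2/2}=C_a\sum_{k\ge0}e^{-k\kappa}\,h_k(\lambda x)\,h_k(\mu\tau).
\end{equation}

\section{Limits to the Accuracy of Counting}
\label{se:lower}

\begin{example}\label{ex:binormal}
In Example~1 of \cite{Tasche22}, the class-conditional source distributions are normal with means $\mu_0<\mu_1$ and variance $\sigma^2$. The targets are the $Q_\tau$ with $s^2=\mathrm{var}_P[X]$. The posterior is logistic, so Assumption~\ref{as:mono} holds with $\alpha=1$ and $c=(\mu_1-\mu_0)/\sigma^2$. The estimator studied there is
\begin{equation}\label{eq:plugin}
Q[X\in B]\,P[A_1\,|\,X\in B]+Q[X\notin B]\,P[A_1\,|\,X\notin B].
\end{equation}
It fails for every $B$, however complicated. Indeed, let $y_0\le y_1$ be the two conditional probabilities in \eqref{eq:plugin}. The estimate lies in $[y_0,y_1]$, whereas $Q_\tau[A_1]$ takes all values in $(0,1)$. So the worst-case error is at least $\max(y_0,1-y_1)$, which is at least the Bayes error under $P$. \qed
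\end{example}

This argument concerns one particular adjustment. For a general lower bound we compare $\eta$ with a second posterior $\eta+f$, chosen so that the two curves of target priors $K\eta$ and $K(\eta+f)$ cross many times. An accurate count must then cross the second curve equally often, and each crossing costs a threshold.

\begin{proposition}\label{pr:osc}
Let $w$ be of type $(\alpha,c)$. For all large $n$ there are a bounded Lipschitz function $f_n$ with $|f_n|\le w$ and $|f_n'|\le w$ almost everywhere, and points $\tau_0<\dots<\tau_n$ at which $Kf_n$ has alternating signs, such that
\[
\varepsilon_n:=\min_i|Kf_n(\tau_i)|\ \ge\ \exp\bigl(-(1+o(1))\,\Lambda(n)\bigr).
\]
\end{proposition}

\begin{proof}
For every $c'>c$ we have $w\ge C^{-1}e^{-c'|x|^\alpha}$. By our conventions we may thus assume that $w=e^{-c|x|^\alpha}$ and that $n$ is even. It suffices to bound $|f_n|$ and $|f_n'|$ by $w$ times a polynomial in $n$.

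\emph{Case $\alpha<2$.} Fix $\gamma>0$ and take the blocks for $z=(1+\gamma)\Lambda(n)$. Let $\chi_j(x)=\min(1,\mathrm{dist}(x,\R\setminus I_j))$ and
\[
f(x)=\sum_j e^{-V_j^+}\chi_j(x)\cos(\omega_j^+x).
\]
Then $|f|\le w$ and $|f'|\le(1+r)w$. Let $\tau\in I_j$ have distance at least $2r+1$ from the ends of $I_j$. The function $f(x)-e^{-V_j^+}\cos(\omega_j^+x)$ is bounded by $2$ and vanishes for $|x-\tau|\le2r$. Since $K$ multiplies $\cos(\omega x)$ by $e^{-\omega^2/2}$, the normal tail bound gives
\[
\bigl|Kf(\tau)-e^{-z}\cos(\omega_j^+\tau)\bigr|\le2e^{-2r^2}=2e^{-4z}.
\]
Hence $I_j$ contains at least $(\ell-4r-2)\,\omega_j^+/\pi-1$ points at which $Kf$ alternates in sign with modulus at least $e^{-z}/2$. After deleting at most one point per block, the signs also alternate across blocks. By \eqref{eq:Riemann}, at least $(1-o(1))W(z)$ points remain, which exceeds $n+1$ for large $n$. As $\gamma$ was arbitrary, the claim follows.

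\emph{Case $\alpha=2$.} Let $g(x)=e^{-a^2x^2/2}h_n(\lambda x)$. By \eqref{eq:Mehler} and orthonormality,
\begin{equation}\label{eq:Kg}
Kg(\tau)=C_a\,\lambda^{-1}e^{-n\kappa}\,h_n(\mu\tau).
\end{equation}
Moreover, $|g|\le e^{-a^2x^2/2}$ and $|g'|\le(a^2|x|+\lambda\sqrt{2n+2})\,e^{-a^2x^2/2}$. For fixed $a>\sqrt{2c}$ both bounds are at most $C\sqrt n\,w$. The alternation property of $h_n$ now yields the claim, because $a$ can be taken arbitrarily close to $\sqrt{2c}$.

\emph{Case $\alpha>2$.} Use the same $g$ with $R=n^{1/\alpha}$ and $a=\sqrt n\,(\log n)/R$. Then $n\kappa\sim\Lambda(n)$, $C_a\to2^{-1/2}$, and $\lambda$ is polynomially bounded in $n$. Put
\[
f=e^{-c(R+1)^\alpha}\chi\,g,\qquad \chi(x)=\min\bigl(1,(R+1-|x|)_+\bigr).
\]
Then $|f|$ and $|f'|$ are at most $w$ times a polynomial in $n$. We have $\|K(\chi g)-Kg\|_\infty\le e^{-a^2R^2/2}=e^{-n(\log n)^2/2}$, which is negligible compared with the alternating values of \eqref{eq:Kg}. The factor $e^{-c(R+1)^\alpha}=e^{-O(n)}$ does not affect the exponent. \qed
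\end{proof}

\section{Classify and Count with Many Thresholds}
\label{se:main}

Accurate classifiers will be obtained by matching moments of $\eta$. The first lemma is a form of a classical argument of Markov and Krein \cite{KN}; see Putinar \cite{Putinar} for the multivariate theory.

\begin{lemma}\label{le:moments}
Let $I\subset\R^d$ be a compact cube, and let $u_1,\dots,u_n,v$ be linearly independent real-analytic functions on $\R^d$.
\begin{enumerate}
\item[(i)] For every measurable $\eta:I\to[0,1]$ there is a nonzero linear combination $u$ of these functions such that $B=\{x\in I:u(x)>0\}$ satisfies
\[
\int_I(\one_B-\eta)\,u_k\,dx=0\ \text{ for all }k,\qquad \int_I(\one_B-\eta)\,v\,dx\ge0 .
\]
\item[(ii)] Let $u_1>0$. For every finite measure $G$ on $I$ there are a nonzero linear combination $u$, non-negative on $I$, and a measure $\widetilde G$ carried by the zeros of $u$ in $I$ such that
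\[
\int u_k\,d(\widetilde G-G)=0\ \text{ for all }k,\qquad \int v\,d(\widetilde G-G)\le0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vectors $(\int_I gu_1,\dots,\int_I gu_n,\int_I gv)$ with $0\le g\le1$ form a convex set, which is compact by weak$^*$ compactness. Let $g^*$ maximise the last coordinate among all $g$ that share the first $n$ coordinates with $\eta$. Its vector is a boundary point. A supporting hyperplane gives $u\ne0$ such that $g^*$ maximises $\int_I gu$ over all $0\le g\le1$. As $\{u=0\}$ is a null set, $g^*=\one_{\{u>0\}}$ almost everywhere.

(ii) The moment vectors of finite measures on $I$ form a convex cone. Since $u_1>0$, the measures that share the first $n$ moments with $G$ form a weakly compact set. Let $\widetilde G$ minimise the last moment in this set. A hyperplane supporting the cone at the vector of $\widetilde G$ gives $u\neq0$ with $u\ge0$ on $I$ and $\int u\,d\widetilde G=0$. \qed
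\end{proof}

Suppose that $d=1$ and that every nonzero combination has at most $m$ zeros in $I$, counted with multiplicity. Then $B$ has at most $m$ thresholds inside $I$. Also $\widetilde G$ has at most $m/2+2$ atoms, because interior zeros of a non-negative function are multiple.

\begin{lemma}\label{le:trig}
Let $r\ge1$ and $0\le\omega\le r$. Let $I$ be an interval of length $\ell$, and put $T=\ell+2r$. For every $\tau\in\R$ there is a trigonometric polynomial $u$ of period $T$ and degree at most $\lfloor\omega T/(2\pi)\rfloor$ such that $|\varphi(\tau-x)-u(x)|\le Ce^{-\omega^2/2}$ on $I$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
If $\mathrm{dist}(\tau,I)\ge r$, take $u=0$. Otherwise $|\tau-x+kT|\ge r+(|k|-1)T$ for $x\in I$ and $k\ne0$. So on $I$ the function $\varphi(\tau-x)$ is within $Ce^{-r^2/2}$ of
\[
\sum_{k\in\mathbb Z}\varphi(\tau-x+kT)=\frac1T\sum_{k\in\mathbb Z}e^{-\xi_k^2/2}\cos\bigl(\xi_k(\tau-x)\bigr),\qquad \xi_k=\frac{2\pi k}T,
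\]
where we used Poisson summation. The terms with $|\xi_k|>\omega$ contribute at most $\frac2Te^{-\omega^2/2}+\frac1\pi\int_\omega^\infty e^{-\xi^2/2}d\xi\le Ce^{-\omega^2/2}$. \qed
\end{proof}

We construct the classifier for Theorem~\ref{th:main} together with the probing rule needed in Section~\ref{se:probing}.

\begin{proposition}\label{pr:upper}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:tail} there is a classifier $B$ with $n$ thresholds such that $\|K(\one_B-\eta)\|_\infty\le\exp(-(1-o(1))\Lambda(n))$.
\item[(ii)] Under Assumption~\ref{as:mono} there is a probability measure $\widetilde G$ with at most $n/2$ atoms such that $\|\varphi_s*(\widetilde G-G)\|_1\le\exp(-(1-o(1))\Lambda(n))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w=|\eta-\one_{(0,\infty)}|$ in (i) and $w=\eta'$ in (ii). After decreasing $c$ slightly, we have $w\le Ce^{-c|x|^\alpha}$.

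In each case below we choose $R$, polynomially bounded in $n$. Outside $[-R,R]$ we let $B$ agree with $(0,\infty)$ and give $\widetilde G$ no mass. This contributes an error of at most $\int_{|x|>R}w\le\exp(-(1-o(1))cR^\alpha)$. Let $D$ be the restriction to $[-R,R]$ of the signed measure $(\one_B-\eta)\,dx$ in (i), and of $\widetilde G-G$ in (ii). We first bound $\|\varphi*D\|_\infty$.

\emph{Case $\alpha<2$.} Take $R$ and the blocks for $z=\Lambda(n)$. On $I_j$ apply Lemma~\ref{le:moments} to the standard basis of the trigonometric polynomials of period $T=\ell+2r$ and degree at most $k_j=\lfloor\omega_j^-T/(2\pi)\rfloor$, with $u_1=1$ and $v(x)=\cos(2\pi(k_j+1)x/T)$. As $\ell<T$, a nonzero combination has at most $2k_j+2$ zeros in $I_j$. Take the union of the resulting sets, or the sum of the resulting measures. By \eqref{eq:Riemann} we use at most $(1+o(1))\,n$ thresholds, including the ends of the blocks, or at most $(1+o(1))\,n/2$ atoms.

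Let $D_j$ be the part of $D$ constructed on $I_j$. Constants are matched and $I_j$ lies on one side of $0$. Therefore the total variation of $D_j$ is at most $2\int_{I_j}w\le C\ell e^{-V_j^-}$. Since $D_j$ annihilates the polynomial of Lemma~\ref{le:trig},
\[
\|\varphi*D_j\|_\infty\le C\ell\,e^{-V_j^-}e^{-(\omega_j^-)^2/2}=C\ell e^{-z}.
\]
Summation over $j$ gives $\|\varphi*D\|_\infty\le CRe^{-z}$.

\emph{Case $\alpha=2$.} Let $R=n$, fix $a<\sqrt{2c}$, and put $\beta=(\lambda^2-a^2)/2$. Apply Lemma~\ref{le:moments} on $[-R,R]$ with $u_k(x)=x^{k-1}e^{-\beta x^2}$ for $1\le k\le n$, and with
\[
v(x)=x\,e^{a^2x^2/2}\ \text{ in (i)},\qquad v(x)=e^{a^2x^2/2}\ \text{ in (ii)}.
\]
After multiplication by $e^{\beta x^2}$, a combination is a polynomial of degree less than $n$ plus a multiple of $xe^{\lambda^2x^2/2}$ or $e^{\lambda^2x^2/2}$. The $n$-th derivative of either of these two functions is a series in the even powers or in the odd powers of $x$, with all coefficients positive. So it has at most one real zero, counted with multiplicity. By Rolle's theorem a nonzero combination has at most $n+1$ zeros.

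We claim that the inequality for $v$ implies
\begin{equation}\label{eq:weighted}
\int e^{a^2x^2/2}\,d|D|\le C .
\end{equation}
In (ii) this follows from $\int v\,d\widetilde G\le\int v\,w\,dx\le C$. In (i), $v$ has the sign of $x$, so the inequality can be rewritten as
\[
\int_{-R}^R|\one_B-\one_{(0,\infty)}|\,|v|\,dx\le\int_{-R}^R w\,|v|\,dx\le C.
\]
This bounds the part of \eqref{eq:weighted} over $|x|\ge1$, and the part over $|x|<1$ is at most $2e^{a^2/2}$.

The functions $e^{a^2x^2/2}h_k(\lambda x)$ with $k<n$ lie in the span of $u_1,\dots,u_n$. By \eqref{eq:Mehler}, $\varphi(\tau-x)$ therefore differs from an element of this span by at most $Ce^{-n\kappa}e^{a^2x^2/2}$, uniformly in $\tau$. With \eqref{eq:weighted} we obtain $\|\varphi*D\|_\infty\le Ce^{-n\kappa}$. Here $a$ can be taken arbitrarily close to $\sqrt{2c}$.

\emph{Case $\alpha>2$.} Let $R=(n\log n/c)^{1/\alpha}$, and apply Lemma~\ref{le:moments} on $[-R,R]$ with $u_k=x^{k-1}$ and $v=x^n$. Fourier inversion gives $\|\varphi^{(n)}\|_\infty\le n^{n/2}$. By Taylor's formula,
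\[
\|\varphi*D\|_\infty\le CR\,\frac{R^n\,n^{n/2}}{n!}\le CR\Bigl(\frac{eR}{\sqrt n}\Bigr)^n=\exp\bigl(-(1-o(1))\Lambda(n)\bigr).
\]

This proves (i). In (ii), the total variation of $D$ is bounded in all three cases. Hence
\[
\|\varphi*D\|_1\le2(R+n)\,\|\varphi*D\|_\infty+Ce^{-n^2/2},
\]
and $\|\varphi*(\widetilde G-G)\|_1$ satisfies the required bound. This norm also bounds $|\widetilde G(\R)-1|$, so normalising $\widetilde G$ at most doubles it. \qed
\end{proof}

Propositions~\ref{pr:osc} and~\ref{pr:upper} together give the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:setting} and~\ref{as:tail}, we have $\frac12e_N^{\mathrm{CC}}\le e_N^{\mathrm{AC}}\le e_N^{\mathrm{CC}}$ for all $N$, and
\[
e_N^{\mathrm{CC}}=\exp\bigl(-(1+o(1))\,\Lambda(N)\bigr)\qquad\text{as }N\to\infty .
\]
\end{theorem}

\begin{proof}
The upper bound on $e_N^{\mathrm{CC}}$ follows from \eqref{eq:sup} and Proposition~\ref{pr:upper}~(i). For the lower bound, apply Proposition~\ref{pr:osc} with $w=\min(\eta,1-\eta)$ and $n=N+1$. Let $B$ be a classifier with $N$ thresholds. Since $0\le\eta+f_n\le1$, the function $g=\one_B-\eta-f_n$ is non-negative on $B$ and non-positive elsewhere. If $\|K(\one_B-\eta)\|_\infty<\varepsilon_n$, then $Kg$ has the sign of $-Kf_n$ at each of the $N+2$ points $\tau_i$. This contradicts the variation diminishing property. Hence $e_N^{\mathrm{CC}}\ge\varepsilon_{N+1}$.

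Clearly $e_N^{\mathrm{AC}}\le e_N^{\mathrm{CC}}\le1$. It remains to show that $e_N^{\mathrm{CC}}\le2\varepsilon$ whenever a pair $(B,F)$ has worst-case error $\varepsilon<1/2$. Note that $Q_\tau[A_1]$ tends to $0$ as $\tau\to-\infty$ and to $1$ as $\tau\to\infty$. In particular the count is not constant, so neither $B$ nor its complement is null, and all counts lie in $(0,1)$. By passing to the complement if necessary, we may assume that $\one_B=0$ near $-\infty$.

Suppose that also $\one_B=0$ near $+\infty$. Then $K\one_B$ is positive and continuous and vanishes at $\pm\infty$. So there are $\tau\to-\infty$ and $\tau'\to\infty$ with equal counts, contradicting $\varepsilon<1/2$.

Thus $\one_B=1$ near $+\infty$. Given $y\in(0,1)$ and large $\tau$, some mixture of $Q_{-\tau}$ and $Q_\tau$ has count exactly $y$, and its class prior tends to $y$ as $\tau\to\infty$. Hence $|F(y)-y|\le\varepsilon$ on $(0,1)$, and the unadjusted count has error at most $2\varepsilon$. \qed
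\end{proof}

In Example~\ref{ex:binormal} we have $J_1=2/3$, and therefore
\[
e_N^{\mathrm{CC}}=\exp\Bigl(-(1+o(1))\Bigl(\frac{3\pi\,s\,(\mu_1-\mu_0)}{4\sqrt2\,\sigma^2}\,N\Bigr)^{2/3}\Bigr).
\]
For the parameters of Figure~1 in \cite{Tasche22}, namely $c=1.5$ and $s^2=1.4725$, the coefficient of $N^{2/3}$ is approximately $2.10$.

\section{Discussion of Theorem~\ref{th:main}}
\label{se:discuss}

Theorem~\ref{th:main} is consistent with the sufficiency theorem of \cite{Tasche22}. The classifiers of Proposition~\ref{pr:upper} do not inherit covariate shift, and Example~\ref{ex:binormal} shows that treating them as if they did destroys their accuracy. They work because false positives and false negatives nearly cancel under every target.

Some restriction on the targets is necessary. In Example~\ref{ex:binormal}, the essential range of $\eta$ has diameter at least $1/2$ on $B$ or on its complement. All targets concentrated on that set have the same count. So over all absolutely continuous targets, every adjusted count has worst-case error at least $1/4$.

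For $\alpha<2$, equation \eqref{eq:W} says that the number of thresholds needed for error $\varepsilon$ is asymptotically
\[
\frac1{2\pi}\,\mathrm{area}\bigl\{(x,\xi):\ c|x|^\alpha+s^2\xi^2/2\le\log(1/\varepsilon)\bigr\}.
\]
This has the form of Weyl's law for the number of eigenvalues of a Schr\"odinger operator. The rule stops being valid exactly at the probit model, where it would predict the exponent $Ns\sqrt{2c}$ instead of $N\arsinh(s\sqrt{2c})$.

The ideas behind the proof have several precedents. Imitating a function by a two-valued one after smoothing is the aim of click modulation (Logan \cite{Logan}), of one-bit quantisation (G\"unt\"urk \cite{Gunturk}, with exponential accuracy for band-limited signals) and of halftoning (see Chauffert et al.~\cite{Chauffert}). Lower bounds by counting sign changes are standard for perfect splines and $n$-widths (Pinkus \cite{Pinkus}). Matching moments block by block was used for normal mixtures by Zhang \cite{Zhang} and in \cite{MWY}. The exact constants here come from using trigonometric moments with a cut-off frequency adapted to each block and, for $\alpha=2$, from the extremal choice that yields \eqref{eq:weighted}.

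What remains true with several covariates and no assumption on the posterior? Let $X$ take values in $\R^d$, and let the targets be the mixtures of the distributions $\mathcal N(\tau,s^2I_d)$. The \emph{error} of $B\subset\R^d$ is again the supremum of $|Q[X\in B]-Q[A_1]|$. We measure the complexity of $B$ by its boundary area per unit volume,
\[
\Gamma(B)=\limsup_{L\to\infty}\frac{|\nabla\one_B|(U_L)}{(2L)^d},\qquad U_L=(-L,L)^d .
\]
Here $|\nabla\one_B|(U_L)$ is the perimeter of $B$ in $U_L$ (see \cite{AFP}, Chapter~3). For $d=1$, $\Gamma(B)$ is the number of thresholds per unit length.

\begin{theorem}\label{th:dim}
Fix $d\ge1$ and let $\eta:\R^d\to[0,1]$ be measurable.
\begin{enumerate}
\item[(i)] There is a classifier $B$ with error at most $\varepsilon$ and
\[
\Gamma(B)\le(d+o(1))\,\frac{\sqrt{2\log(1/\varepsilon)}}{\pi s}\qquad\text{as }\varepsilon\to0,\text{ uniformly in }\eta .
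\]
\item[(ii)] Let $b\le\eta\le1-b$ and $0<\varepsilon<b/3$. Then every $B$ with error at most $\varepsilon$ satisfies
\[
\Gamma(B)\ge\frac{b}{2s}\sqrt{\frac{\log(1/\varepsilon)}{\log(2/b)}} .
\]
For $d=1$ it satisfies $\Gamma(B)\ge\sqrt{2\log(b/(3\varepsilon))}/(\pi s)$, so the constant in (i) is then sharp.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For large $z$ let $r=\sqrt{2z}$, $\ell=z$, $T=\ell+2r$ and $k=\lfloor rT/(2\pi)\rfloor$. Tile $\R^d$ by cubes of side $\ell$. On each cube apply Lemma~\ref{le:moments}~(i) to a basis of the trigonometric polynomials of period $T$ and degree at most $k$ in each variable, with $v=\cos(2\pi(k+1)x_1/T)$. On almost every line parallel to an axis, $\one_B$ has at most $2k+3$ jumps per cube. The perimeter is at most the sum of the $d$ directional variations. Hence $\Gamma(B)\le d(2k+3)/\ell=(d+o(1))\,r/\pi$.

Fix $\tau\in\R^d$. At most $2^d$ cubes meet $\tau+(-r,r)^d$. By Lemma~\ref{le:trig} with $\omega=r$, applied in each coordinate, each of them contributes at most $C\ell^de^{-z}$ to $|K(\one_B-\eta)(\tau)|$. All other cubes together contribute at most $de^{-z}$. The error is thus at most $Cz^de^{-z}$, with $C$ depending only on $d$. This equals $\varepsilon$ for some $z\sim\log(1/\varepsilon)$.

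(ii) We may assume $\Gamma(B)<\infty$. Let $K_t$ denote convolution with $\mathcal N(0,t^2I_d)$, and choose $t\in(0,1)$ with $\varepsilon^{t^2}=b/2$. Put $f=\one_B-\eta$ and $f_L=f\one_{U_L}$. Plancherel's theorem and H\"older's inequality give
\[
\|K_tf_L\|_2\le\|K_1f_L\|_2^{t^2}\,\|f_L\|_2^{1-t^2}.
\]
For $t'\in\{t,1\}$, the function $K_{t'}f_L-\one_{U_L}K_{t'}f$ is bounded by $1$ and has $L^1$-norm $o(L^d)$ as $L\to\infty$. Since $|K_1f|\le\varepsilon$ and $|f|\le1$, the average of $|K_tf|$ over $U_L$ is therefore at most $b/2+o(1)$. Now $|\one_B-K_t\eta|\ge b$ everywhere. So the average of $|\one_B-K_t\one_B|$ over $U_L$ is at least $b/2-o(1)$.

On the other hand, for $|y|\le\sqrt L$,
\[
\int_{U_L}|\one_B(x+y)-\one_B(x)|\,dx\le|\langle y,\nabla\one_B\rangle|\bigl(U_{L+\sqrt L}\bigr).
\]
Integrate over $y\sim\mathcal N(0,t^2I_d)$, using $E|\langle y,e\rangle|\le t$ for unit vectors $e$. The values $|y|>\sqrt L$ contribute $o(L^d)$. Hence the same average is at most $t\,\Gamma(B)+o(1)$. It follows that $\Gamma(B)\ge b/(2t)$, which is the first claim.

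For $d=1$, define $\omega,r>0$ by $be^{-\omega^2/2}=3\varepsilon$ and $e^{-r^2/2}=\varepsilon$. Let $g=(\one_B-\eta-b\cos(\omega x))\one_{U_L}$. Then $|Kg(\tau)+3\varepsilon\cos(\omega\tau)|\le2\varepsilon$ for $|\tau|\le L-r$. As $g\ge0$ on $B$ and $g\le0$ elsewhere, the variation diminishing property shows that $B$ has at least $2(L-r)\omega/\pi-2$ thresholds in $U_L$. Hence $\Gamma(B)\ge\omega/\pi$. \qed
\end{proof}

\section{Optimal Probing}
\label{se:probing}

Under Assumption~\ref{as:mono}, the Bayes classifiers $\{\eta(X)>t\}$ of the cost-sensitive classification problems are the events $\{X>x\}$. With these classifiers, the probing estimator of \cite{Tasche22} for a grid $0=t_0<t_1<\dots<t_N<1$ is $\sum_i(t_i-t_{i-1})\,Q[\eta(X)>t_i]$.

This is the target mean of $\eta(X)$ rounded down to the grid. In Example~\ref{ex:binormal}, the density of $\eta(X)$ under $Q_0$ is bounded below on $[1/4,3/4]$, and the grid cuts this interval into at most $N+1$ pieces. The bias is at least a constant times the sum of their squared lengths. So it is of order at least $1/N$ for every grid.

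To find out what the same number of counts can achieve, we allow any use of them.

\begin{definition}
A \emph{probing procedure with $N$ classifiers} selects $x_1,\dots,x_N$ one after another, observes each $Q[X>x_i]$ exactly, and returns an estimate $\widehat q$. Each $x_i$, and $\widehat q$, is a measurable function of a random seed and the counts observed so far. We write $e_N^{\mathrm{Pr}}$ for the infimum of $\sup_{Q\in\mathcal Q}E\,|\widehat q-Q[A_1]|$ over all such procedures, where the expectation is over the seed.
\end{definition}

This includes every estimator based on the counts of an ensemble of classifiers with $N$ thresholds in total.

\begin{theorem}\label{th:probing}
Under Assumptions~\ref{as:setting} and~\ref{as:mono},
\[
e_N^{\mathrm{Pr}}=\exp\bigl(-(1+o(1))\,\Lambda(2N)\bigr)\qquad\text{as }N\to\infty.
\]
The exponent is attained by estimators $\sum_{i=1}^Np_i\,Q[X>x_i]$ with fixed thresholds $x_i$ and fixed weights $p_i\ge0$ that sum to $1$.
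\end{theorem}

\begin{proof}
Let $\widetilde G=\sum_ip_i\delta_{x_i}$ be the measure of Proposition~\ref{pr:upper}~(ii) for $n=2N$, and let $S=\sum_ip_i\one_{(x_i,\infty)}$. Then
\begin{equation}\label{eq:Kolm}
|K(S-\eta)(\tau)|=\Bigl|\int_{-\infty}^\tau\varphi*(\widetilde G-G)\,dx\Bigr|\le\|\varphi*(\widetilde G-G)\|_1 .
\end{equation}
Together with \eqref{eq:sup}, this gives the upper bound.

For the lower bound, apply Proposition~\ref{pr:osc} with $w=\eta'$ and $n=2N+2$. Then $\eta+f_n$ is non-decreasing. Let $S$ be any real step function with at most $N$ jumps. Between the jumps, $S-\eta-f_n$ is non-increasing. So $\R$ splits into at most $2N+2$ intervals on each of which this function does not change sign. As there are $2N+3$ points $\tau_i$, the variation diminishing property implies
\begin{equation}\label{eq:step}
\max_i|K(S-\eta)(\tau_i)|\ge\varepsilon_n .
\end{equation}
Put $m=n+1$ and define vectors in $\R^m$ by
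\[
q=\bigl(Q_{\tau_i}[A_1]\bigr)_i,\qquad k_x=\bigl(Q_{\tau_i}[X>x]\bigr)_i,\qquad \mathbf e=(1,\dots,1).
\]
By \eqref{eq:step}, the Euclidean distance from $q$ to the span of $\mathbf e,k_{x_1},\dots,k_{x_N}$ is at least $\varepsilon_n$, for every choice of $x_1,\dots,x_N$.

We now choose the target at random, following the argument that adaptation does not help under Gaussian priors (Traub et al.~\cite{TWW}). Let $\theta$ be standard normal in $\R^m$ and independent of the seed. Let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$, and put
\[
\nu=\mathbf e/m+\delta\,\Pi\theta,\qquad\delta=m^{-3/2}/2 .
\]
By Markov's inequality, the event $\mathcal E=\{|\theta|^2\le4m\}$ has probability at least $3/4$. On $\mathcal E$, $\nu$ is a probability vector. The target $Q=\sum_i\nu_iQ_{\tau_i}$ then has counts $\langle\nu,k_x\rangle$ and class prior $\langle\nu,q\rangle$. Extend the procedure measurably to all real answers, and supply the answers $\langle\nu,k_x\rangle$ outside $\mathcal E$ as well.

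Each answer reveals one linear functional of $\theta$, selected on the basis of the seed and the earlier answers. By induction, given the seed and all answers, the component of $\theta$ orthogonal to $\Pi k_{x_1},\dots,\Pi k_{x_N}$ is still standard normal in that orthogonal complement. So $\langle\nu,q\rangle$ is conditionally normal with standard deviation at least $\delta\varepsilon_n$. Consequently
\[
|\widehat q-\langle\nu,q\rangle|\ge\delta\varepsilon_n/2
\]
holds with probability at least $1-(2\pi)^{-1/2}>1/2$. With probability at least $1/4$ it holds together with $\mathcal E$. Therefore $e_N^{\mathrm{Pr}}\ge\delta\varepsilon_{2N+2}/8$, and the polynomial factor does not affect the exponent. \qed
\end{proof}

For the parameters of Figure~1 in \cite{Tasche22}, the optimal error is $\exp(-(C+o(1))N^{2/3})$ with $C\approx3.33$. The uselessness of adaptive random thresholds is due to the normal noise. For unrestricted targets, probing amounts to integrating an unknown monotone function. There adaptation and randomisation together improve the order from $N^{-1}$ to $N^{-3/2}$ (Novak \cite{Novak}).

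Inequalities \eqref{eq:Kolm} and \eqref{eq:step} also hold for weights of arbitrary sign. Together with Proposition~\ref{pr:upper}~(ii) they give the following.

\begin{corollary}\label{co:mix}
Let $G$ be a probability measure with a density of type $(\alpha,c)$. Then
\[
\inf_{\widetilde G}\|\varphi_s*\widetilde G-\varphi_s*G\|_1=\exp\bigl(-(1+o(1))\,\Lambda(2N)\bigr),
\]
whether the infimum is over probability measures or over signed measures with at most $N$ atoms. For $G=\mathcal N(0,\sigma^2)$ we have $\Lambda(2N)=2N\arsinh(s/\sigma)$.
\end{corollary}

Ma, Wu and Yang (\cite{MWY}, Theorem~2) determined the order of this exponent for the worst $G$ in a tail class with $\alpha\le2$. For normal $G$ they left the exact exponent open, in a discussion of Kullback--Leibler divergence. Corollary~\ref{co:mix} settles the version of this question for total variation distance. We make no claim about the exponent for Kullback--Leibler divergence. Sharp exponents in related problems have recently been found for recovery of normal mixtures from moments \cite{DoDao}, also by means of Mehler's formula, and for approximation of functions by sums of Gaussians \cite{SharpLine}.

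\section{Conclusions}
\label{se:conc}

For mixtures of normal targets, the loss of covariate shift under reduction of the covariates forces only a very small error on counting methods. We have determined its exact exponent for one classifier with $N$ thresholds and for probing with $N$ classifiers. On this scale, an unadjusted count with $2N$ thresholds matches the best adaptive and randomised use of $N$ Bayes classifiers. In the binormal model, a bias of $\varepsilon$ requires a number of thresholds of order $(\log(1/\varepsilon))^{3/2}$.

The lower bounds hold even when the posterior is known. The upper bounds use exact moments of the posterior, and we have not studied the cost of estimating these from a source sample. The sharp constant in Theorem~\ref{th:dim} for $d\ge2$ also remains open.

\end{document}
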